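# Sufficient Canonical Correlation Analysis for Arbitrary Views: A Linear-Sample Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sufficient canonical correlation analysis projects two views, of dimensions $p$ and $q$, onto subspaces that carry their dependence. We ask how much test correlation survives when these projections must be learned in polynomial time from $O(p+q)$ pairs. We fix the joint law $\pi$ of the sufficient projections, with finite fourth moments and finite $\chi^2$ dependence, and let the views be otherwise arbitrary. We give a variational formula $V_r(\pi)$ for the sum of the top $r$ test correlations of nonlinear variates. A polynomial-time algorithm attains it within $r\varepsilon$ from $C(\pi,\varepsilon)(p+q)$ pairs, using a bounded number of linear projections. Conversely, suppose that $\pi$ has stretched-exponential tails and that an arbitrarily small fraction of the views may be missing. Then there are views on which exceeding $V_r(\pi)$ with bounded, standardized variates solves a testing problem that low-degree polynomials cannot solve from $\min(p,q)^{3/2-c}$ pairs. Both results also hold for dimension reduction with a low-dimensional response.**

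***Index Terms*—Canonical correlation analysis, sufficient dimension reduction, generalization ability, distribution-free learning, semidefinite programming, low-degree polynomials.**

## I. Introduction

Canonical correlation analysis (CCA) [1] relates two random vectors $x\in\mathbb R^p$ and $y\in\mathbb R^q$, called views, through pairs of maximally correlated features. Its leading pair solves
$$\max_{v_1,v_2}\ \operatorname{corr}(v_1^Tx,\ v_2^Ty).\tag{1}$$
When the sample size $N$ is not large compared with $p+q$, the correlation seen in training does not carry over to new data.

Guo, Ding, Liu and Xue [2] proposed sufficient CCA (S-CCA) as a remedy. They replace the views by sufficient projections $B_1^Tx$ and $B_2^Ty$, which they estimate by a kernel method [3]. They show that the optimum of (1) is preserved when both regressions are linear. Their generalization analysis, however, does not include the cost of estimating $B_1$ and $B_2$, which themselves have order $p+q$ unknown entries. The underlying question therefore remains. *If sufficient projections exist, and the views are otherwise arbitrary, how much test correlation can be learned efficiently from order $p+q$ pairs?*

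Earlier work falls into three categories. The first is classical sufficient dimension reduction. The inverse regression methods SIR [4] and SAVE [5] are fast, but they rely on linearity conditions on the covariates. Nonparametric methods, including those for two views [6], [7], avoid these conditions. To our knowledge they have no polynomial-time guarantee when $N$ is proportional to the dimension.

The second category gives high-dimensional guarantees for special distributions. Sharp thresholds are known for Gaussian CCA [8], [9]. For Gaussian covariates and a low-dimensional response, Troiani et al. [10] describe what first-order methods learn from linearly many samples. Damian, Lee and Bruna [11] determine the sample exponent of each model, with a matching low-degree bound; see also [12]. These are the closest results to ours. Recent extensions treat spherically symmetric [13] and log-concave [14] covariates.

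The third category allows general covariates. It restricts the link to be monotone in one index [15], [16], assumes a weak learning condition [17], or competes with a smoothed target [18].

In this paper both views are high-dimensional, and only the law $\pi$ of $(B_1^Tx,B_2^Ty)$ is fixed. We assume that $\pi$ has finite fourth moments and finite $\chi^2$ dependence. Formula (4) below defines a number $V_r(\pi)$ that does not involve $p$ or $q$. We prove three results.

- For all views, $O(p+q)$ pairs and polynomial time suffice to reach total test correlation $V_r(\pi)$ to any fixed accuracy (Theorem 1).
- Under a tail condition, and with an arbitrarily small rate of missing views, exceeding $V_r(\pi)$ meets a low-degree barrier up to $\min(p,q)^{3/2-c}$ pairs (Theorem 2). Thus the two bounds match for each such $\pi$ when $p$ and $q$ are comparable.
- For a class of laws that includes full-rank Gaussian and strictly monotone dependence, no correlation is lost, and projections of the true dimensions can be learned (Theorem 3).

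Several tools are borrowed. Refining partitions until an energy stops growing comes from regularity lemmas [19] and from boosting [15], [17]. Truncated Gaussian rounding of a semidefinite program comes from proofs of Grothendieck's inequality [20]. Hiding a moment-matched law in Gaussian noise is the construction of [21], used conditionally in [11], [12]. That a basic semidefinite program should be optimal is a familiar hypothesis for random constraint satisfaction [22]. Our contribution is the formula (4) and the proof that it governs both bounds.

Section II presents the model, the formula and the algorithm. Section III contains the analysis, Section IV evaluates the formula in examples, and Section V concludes.

## II. Sufficient CCA for arbitrary views

### A. The model

Fix a *latent law* $\pi$ of a pair $(s,t)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with marginals $\mu$ and $\nu$. Throughout the paper we assume
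$$\kappa=\frac{d\pi}{d(\mu\otimes\nu)}\in L^2(\mu\otimes\nu),\qquad K:=1+E|s|^4+E|t|^4<\infty .$$
Views $(x,y)\sim P$ *have latent law $\pi$* if, for some unknown matrices $B_1,B_2$, the pair $s=B_1^Tx$, $t=B_2^Ty$ has law $\pi$ and
$$dP=\kappa(s,t)\,dQ,\qquad Q=P_x\otimes P_y .\tag{2}$$
Equivalently, $x$ and $y$ are independent given $s$, and also given $t$. This is the distributional version [6] of the mean conditions in [2]. The laws of $x$ given $s$ and of $y$ given $t$ are unrestricted, and they need not have any moments.

We also allow missing views. The *missing rate* is at most $\eta$ if each view is recorded as a blank exactly when it falls in an unknown set of probability at most $\eta$. Test correlations refer to a new recorded pair. Complete data correspond to $\eta=0$.

### B. The formula

A *summary* is a pair $(a,b)$, with values in standard Borel spaces, in which $a$ is generated from $s$ and $b$ from $t$ using independent randomness. The law of $(a,s,t,b)$ then has density $\kappa(s,t)$ with respect to the product of the laws of $(a,s)$ and $(t,b)$. We denote this product by $Q$ as well, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. By (2), any pair of functions $a(x),b(y)$ is a summary.

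The density of $(a,b)$ relative to its marginals is $\kappa_{ab}=E_Q(\kappa\mid a,b)$. Let $\rho_1(a,b)\ge\rho_2(a,b)\ge\cdots$ be the singular values of the kernel $\kappa_{ab}-1$. These are the canonical correlations between all square-integrable functions of $a$ and of $b$. We use three standard facts:

- $\sum_j\rho_j(a,b)^2=\|\kappa_{ab}\|^2-1$.
- Refining a summary cannot decrease any $\rho_j$.
- Changing a kernel by $e$ in $L^2$ changes each singular value by at most $e$.

By (2), $\rho_j(x,y)=\rho_j(s,t)$.

We call a summary *2-sufficient* if, almost surely,
$$\begin{gathered}E(s\mid a,b)=E(s\mid a),\qquad \operatorname{Var}(s\mid a,b)=\operatorname{Var}(s\mid a),\\ E(t\mid a,b)=E(t\mid b),\qquad \operatorname{Var}(t\mid a,b)=\operatorname{Var}(t\mid b),\\ \operatorname{Cov}(s,t\mid a,b)=0 .\end{gathered}\tag{3}$$
Such a summary looks sufficient to all moments of order at most two. The summary $(s,t)$ is one example. Define
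$$V_r(\pi)=\min_{(a,b)\ \text{2-sufficient}}\ \sum_{j=1}^r\rho_j(a,b).\tag{4}$$
Lemma 1 shows that the minimum is attained.

Under (3), $\operatorname{Cov}(s,t)=\operatorname{Cov}(E(s\mid a),E(t\mid b))$, and conditional expectation is a contraction. Hence $V_r(\pi)$ is at least the sum of the top $r$ linear canonical correlations of $(s,t)$. That sum is the population value of S-CCA with $B_1,B_2$ known.

### C. The algorithm

The algorithm maintains bit strings $a(x)$ and $b(y)$. Initially they record only whether the view is missing. Put $\bar x=(1,x)$ and $\bar y=(1,y)$, replaced by zero for a missing view. Each of $T$ rounds uses fresh data and has three steps.

1) Generate $n$ independent examples $(z_i,x_i,y_i)$. For each one, draw a fair sign $z$ and a pair $(x,y)$. If $z=-1$, replace $x$ by the first fresh draw with the same value of $a$. Independently, replace $y$ by the first fresh draw with the same value of $b$.

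2) For each choice $(u,v)\in\{(\bar x,\bar x),(\bar x,\bar y),(\bar y,\bar y)\}$ and each sign function $\sigma(a,b)$, solve the convex program
$$\begin{aligned}\max_{M\succeq0}\quad&\frac1n\sum_i z_i\,\sigma(a_i,b_i)\,u_i^TM_{12}v_i\\ \text{s.t.}\quad&\frac1n\sum_i\big[(u_i^TM_{11}u_i)^2+(v_i^TM_{22}v_i)^2\big]\le 8K ,\end{aligned}\tag{5}$$
where $M_{11},M_{12},M_{22}$ are the blocks of $M$. Keep the choice with the largest value.

3) Draw $(\xi,\xi')\sim\mathcal N(0,M)$ and independent $\tau,\tau'$ uniform on $[-L,L]$. Append each of the bits $\operatorname{sign}(\xi^Tu-\tau)$ and $\operatorname{sign}(\xi'^Tv-\tau')$ to the string of the view on which it depends.

The vectors $\xi,\xi'$, without their first coordinates, form the columns of $\hat B_1$ and $\hat B_2$.

The *final step* takes $n_0$ fresh pairs. In each view it merges all cells of frequency below $\lambda$ into the most frequent cell. It then applies ordinary CCA to the cell indicators. If there is no $j$th pair of variates, we count its correlation as zero.

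The law $\pi$ is used only to set numerical constants. For fixed $T$ there are boundedly many programs (5). After whitening within the span of the data, each can be solved to fixed additive accuracy in polynomial time, where we count real arithmetic operations.

## III. Theoretical analysis

We first show that the algorithm makes progress until its summary is nearly 2-sufficient, which gives Theorem 1. We then show that every 2-sufficient summary yields views on which further progress is hard for low-degree tests, which gives Theorem 2.

Define the *defect* of a summary by
$$\delta(a,b)=\max_F\ E_Q\big|E_Q[(\kappa-\kappa_{ab})F(s,t)\mid a,b]\big|,$$
where $F$ ranges over the monomials of degree at most two. The inner expectation equals $\kappa_{ab}\{E(F\mid a,b)-E_Q(F\mid a,b)\}$. Thus $\delta(a,b)=0$ exactly when (3) holds.

**Lemma 1.** *Every sequence of summaries has a subsequence along which $\delta$, the numbers $\rho_j$ (uniformly in $j$), $E|s-E(s\mid a)|^2$ and $E|t-E(t\mid b)|^2$ all converge to their values at a single summary.*

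*Proof.* Let $\alpha$ and $\beta$ be the conditional laws of $s$ given $a$ and of $t$ given $b$. Under $Q$ they are independent random measures with means $\mu$ and $\nu$. Write $G[\alpha,\beta]=\iint G\,d\alpha\,d\beta$. Then $\kappa_{ab}=\kappa[\alpha,\beta]$ and
$$\delta(a,b)=\max_F E\big|(\kappa F)[\alpha,\beta]-\kappa[\alpha,\beta]\,F[\alpha,\beta]\big| .\tag{6}$$
All quantities in the lemma therefore depend only on the laws of $\alpha$ and $\beta$.

Random probability measures with a fixed mean form a tight family. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that $\alpha_n\to\alpha$ and $\beta_n\to\beta$ weakly, almost surely, on two independent probability spaces. The limits have means $\mu$ and $\nu$. They define a summary by taking $a=\alpha$ with $s\sim\alpha$ given $a$, and likewise for $b$.

For bounded continuous $G$, we have $G[\alpha_n,\beta_n]\to G[\alpha,\beta]$ boundedly and almost surely. By Jensen's inequality, the maps $G\mapsto G[\alpha_n,\beta_n]$ are contractions on $L^1$ and on $L^2$. By density, the convergence holds in $L^i$ for every $G\in L^i(\mu\otimes\nu)$, $i=1,2$.

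Apply this to $\kappa,F\in L^2$ and $\kappa F\in L^1$. This gives convergence of (6), of the kernels and hence of their singular values, and of the conditional means in $L^2$. □

We next use the Vapnik–Chervonenkis (VC) inequality in the following form [23]. Suppose a class of $[-1,1]$-valued functions realizes at most $S$ value vectors on any $n$ points. Then the expected largest difference between its empirical and true means is at most $2\sqrt{2\log(2S)/n}$. For half-spaces of $\mathbb R^k$ and $n>k$, we have $S\le(en/(k+1))^{k+1}$.

**Lemma 2.** *For each $\delta_0>0$ there are $\eta_0,L,\gamma>0$, depending only on $\pi$ and $\delta_0$, with the following property. Suppose that the missing rate is at most $\eta_0$, that the current strings take at most $J$ values each, and that $\delta(a,b)>\delta_0$. If $n\ge C(\pi,\delta_0,J)(p+q)$, then one round increases $\|\kappa_{ab}\|^2$ by at least $\gamma^2$ in expectation.*

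*Proof.* Put $\Delta=\kappa-\kappa_{ab}$ and $\delta_1=\delta_0/4$. An example has law $\kappa\,dQ$ given $z=1$, and law $\kappa_{ab}\,dQ$ given $z=-1$. Both have marginals $P_x,P_y$, and
$$E[z\,h(x,y)]=\tfrac12\langle\Delta,h\rangle\qquad\text{for }h\in L^2(Q).\tag{7}$$

*The program has a large value.* Let $F$ attain the defect, and let $\sigma$ be the sign of $E_Q(\Delta F\mid a,b)$. Since $s$ and $t$ are linear in the views, one of the three choices of $(u,v)$ admits vectors $\theta,\theta'$ with
$$(\theta^Tu)(\theta'^Tv)=F\,1_O .$$
Here $O$ is the event that the views involved are observed, and each factor has fourth moment at most $K$. The event $O$ is determined by $(a,b)$, and $Q(O^c)\le2\eta_0$. Because $F\in L^2(\mu\otimes\nu)$, we can choose $\eta_0$ so that $\|\kappa\|\,\|F1_{O^c}\|\le\delta_0/2$ for every such event and monomial. Since $\|\Delta\|\le\|\kappa\|$, (7) gives $E[z\sigma F1_O]\ge\delta_1$.

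Consider the rank-one matrix $M$ generated by $(\theta,\theta')$. By Markov's inequality it is feasible with probability at least $3/4$. By Chebyshev's inequality its objective is at least $\delta_1/2$ with probability at least $3/4$, once $n\ge16K/\delta_1^2$. The optimum is never negative, so its expectation is at least $\delta_1/4$. We solve (5) to accuracy $\delta_1/16$.

*Rounding preserves the value.* Let $[A]$ denote $A$ clipped to $[-L,L]$. For all real $A,A'$,
$$|AA'-[A][A']|\le (A^4+A'^4)/L^2,\qquad [A]=L\,E_\tau\operatorname{sign}(A-\tau).$$
Take $A=\xi^Tu_i$ and $A'=\xi'^Tv_i$. Given the data, $EAA'=u_i^TM_{12}v_i$, $EA^4=3(u_i^TM_{11}u_i)^2$ and $EA'^4=3(v_i^TM_{22}v_i)^2$. By the constraint in (5), clipping costs at most $24K/L^2$. Choose $L$ so that this equals $\delta_1/16$, and put
$$h=\sigma(a,b)\operatorname{sign}(\xi^Tu-\tau)\operatorname{sign}(\xi'^Tv-\tau'),$$
where $\sigma,u,v$ are now those selected by the algorithm. Then
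$$E\,\frac1n\sum_i z_ih(x_i,y_i)\ \ge\ \gamma:=\frac{\delta_1}{8L^2}.$$

*The gain generalizes.* With $k=p+q+2$, the possible functions $h$ realize at most $3\cdot2^{J^2}(en/k)^{2k}$ value vectors. For $n\ge C(\pi,\delta_0,J)(p+q)$, the VC bound is at most $\gamma/2$. By (7), $E\langle\Delta,h\rangle\ge\gamma$.

The function $h$ has norm one and is determined by the refined summary $(a',b')$. Therefore
$$\|\kappa_{a'b'}\|^2-\|\kappa_{ab}\|^2=\|\kappa_{a'b'}-\kappa_{ab}\|^2\ge\langle\Delta,h\rangle^2 .$$
Jensen's inequality completes the proof. □

**Lemma 3.** *For every $J$ and $\varepsilon>0$ there are $\lambda$ and $n_0$, depending only on $\pi,J,\varepsilon$, such that the following holds. For any $a(x),b(y)$ with at most $J$ values each, with probability at least $1-\varepsilon$, the final step returns variates that are bounded by a constant and whose training and test covariance matrices differ by at most $\varepsilon$ in operator norm. Moreover, the training and test correlations of the $j$th pair are within $\varepsilon$ of $\rho_j(a,b)$ for all $j$.*

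*Proof.* Choose $H$ with $\|(\kappa-H)_+\|\le\varepsilon/4$. Then choose $\lambda<1/J$ with $H\sqrt{4J\lambda}\le\varepsilon/4$. For large $n_0$, with probability at least $1-\varepsilon$, all $J^2$ frequencies of the table of $(a,b)$ are as close to their probabilities as we wish. On this event, merged cells have probability at most $2\lambda$ each, and retained cells have probability at least $\lambda/2$.

Let $(a',b')$ be the merged summary. It differs from $(a,b)$ on a set of $Q$-probability at most $4J\lambda$. Evaluate the table $\min(\kappa_{ab},H)$ at $(a',b')$. By Jensen's inequality and the choice of $\lambda$, the resulting function is within $\varepsilon/2$ of $\kappa_{ab}$. Since $\kappa_{a'b'}$ is the best approximation by a function of $(a',b')$, merging changes each $\rho_j$ by at most $\varepsilon/2$.

Every centered function of $a'$ or $b'$ with unit variance is bounded by $\sqrt{2/\lambda}$. In orthonormal bases of these functions, the sample covariance matrix is therefore as close as we wish to the population matrix, whose diagonal blocks are identities. The CCA weight matrices then have norm at most $\sqrt2$. The claims follow from the perturbation bound for singular values. □

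**Theorem 1.** *For every $\pi$ as in Section II-A and every $\varepsilon>0$, there are constants $C$ and $\eta_0>0$ such that the following holds for all $p,q$ and all views with latent law $\pi$ and missing rate at most $\eta_0$. The algorithm uses at most $C(p+q)$ pairs and polynomial time. With probability at least $1-\varepsilon$:*

*1) it returns $\hat B_1,\hat B_2$ with at most $C$ columns, and variates bounded by $C$ that depend on an observed view only through its projection;*

*2) the training and test covariance matrices of the variates differ by at most $\varepsilon$;*

*3) for some 2-sufficient summary $(a^*,b^*)$, the $j$th pair has test correlation at least $\rho_j(a^*,b^*)-\varepsilon$ for every $j$.*

*In particular, the first $r$ test correlations sum to at least $V_r(\pi)-r\varepsilon$.*

*Proof.* By Lemma 1 there is $\delta_0>0$ such that every summary with defect at most $\delta_0$ has all its $\rho_j$ within $\varepsilon/2$ of those of some 2-sufficient summary. Take $\eta_0,L,\gamma$ from Lemma 2. They do not depend on $J$, so we may set
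$$T=\lceil3\|\kappa\|^2/(\varepsilon\gamma^2)\rceil,\qquad J=2\cdot4^T,$$
and then choose $n$ as in Lemma 2.

The energy $\|\kappa_{ab}\|^2$ never decreases and never exceeds $\|\kappa\|^2$. If $(a^{(i)},b^{(i)})$ is the summary before round $i$, then
$$\gamma^2\sum_{i=1}^T\Pr\{\delta(a^{(i)},b^{(i)})>\delta_0\}\le\|\kappa\|^2 .$$
With probability at least $1-\varepsilon/3$, one of these summaries therefore has defect at most $\delta_0$. The last summary refines it, so its canonical correlations are at least as large. Lemma 3 with accuracy $\varepsilon/3$ now gives the three claims.

A cell of probability $w$ is requested with probability $w$ and takes $1/w$ draws on average to hit. Hence each example costs at most $1+2J$ pairs in expectation. Abort if the rounds use more than $3Tn(1+2J)/\varepsilon$ pairs. By Markov's inequality, this has probability at most $\varepsilon/3$. □

We now turn to the converse. Blanks are coded as zero vectors.

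**Theorem 2.** *Suppose in addition that $E\exp(|s|^\omega+|t|^\omega)<\infty$ for some $\omega>0$. Fix a 2-sufficient summary $(a,b)$, a rate $\eta>0$ and $c\in(0,1/2)$. There are $c',C>0$ such that, for all large $m=\min(p,q)$, there exist a random law $P_W$ of views, always with latent law $\pi$ and missing rate at most $\eta$, and a fixed law $P_0$ of recorded pairs, with two properties.*

*1) Under $P_0$, $\rho_j(x,y)\le\rho_j(a,b)$ for every $j$.*

*2) If $N\le m^{3/2-c}$, every polynomial $\Phi$ of degree at most $m^{c'}$ in $N$ recorded pairs satisfies*
$$\big|E_WE_{P_W}\Phi-E_{P_0}\Phi\big|\le Cm^{-c/4}\sqrt{\operatorname{Var}_{P_0}\Phi}.\tag{8}$$

*One may take $\eta=0$ if the nonzero eigenvalues of $\operatorname{Var}(s\mid a)$ and $\operatorname{Var}(t\mid b)$ are bounded away from zero, for example if $a$ and $b$ take finitely many values.*

*Proof. Construction.* Code $a$ as a number in $[1,2]$. Put $e_a=E(s\mid a)$ and $\Sigma_a=\operatorname{Var}(s\mid a)$, and let $\Pi_a$ project onto the range of $\Sigma_a$. With an independent standard Gaussian vector $\zeta$, define
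$$\tilde s=(\Sigma_a^{+})^{1/2}(s-e_a)+(I-\Pi_a)\zeta ,$$
where $+$ denotes the pseudoinverse. Then $s=e_a+\Sigma_a^{1/2}\tilde s$. Define $\tilde t$ in the same way. By (3), the vector $w=(\tilde s,\tilde t)$ has mean zero and identity covariance *conditionally on $(a,b)$*.

Let $d=\max(d_1,d_2)$ and $\ell=\lfloor(m-1-d)/d^2\rfloor$. Draw independent uniform orthonormal frames $U\in\mathbb R^{\ell\times d_1}$ and $V\in\mathbb R^{\ell\times d_2}$, shared by all samples, and put $W=\operatorname{diag}(U,V)$. For each sample let
$$G=(g,g')=Ww+(I-WW^T)G_0,\qquad G_0\sim\mathcal N(0,I_{2\ell}),$$
with $G_0$ independent of everything else. The views are
$$x=(a,\ e_a,\ \Sigma_a^{1/2}\otimes g),\qquad y=(b,\ e_b,\ \Sigma_b^{1/2}\otimes g'),\tag{9}$$
padded with zeros. For fixed $U$, the vector $s=e_a+\Sigma_a^{1/2}U^Tg$ is a linear function of $x$. Likewise $t$ is linear in $y$. The views are generated from $s$ and $t$ using independent randomness, so (2) holds.

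Declare $x$ missing when $\Sigma_a$ has an eigenvalue in $(0,\lambda_0)$, and treat $y$ likewise. For small $\lambda_0$ the missing rate is at most $\eta$. It is zero in the case described at the end of the theorem.

Define $P_0$ by (9), with the same law of $(a,b)$ and the same blanks, but with $G$ standard Gaussian and independent of $(a,b)$. Each view is then generated from its own summary using independent noise. This proves 1).

*Moments.* When $x$ is missing, we may replace $\tilde s$ by an independent standard Gaussian vector without changing the recorded data. Do the same for $\tilde t$. The conditional mean and covariance of $w$ are unchanged. When $x$ is observed, $|\tilde s|\le\lambda_0^{-1/2}(|s|+|e_a|)+|\zeta|$. The tail assumption and Jensen's inequality now give $E|w|^k\le(Ck)^{Ck}$ for all $k\ge1$.

Let
$$H_k(v)=(k!)^{-1/2}E(v+iZ)^{\otimes k}$$
be the normalized Hermite tensor, where $Z$ is standard Gaussian. Under the standard Gaussian law, $A\mapsto\langle A,H_k\rangle$ is an isometry on symmetric tensors, and different degrees are orthogonal. Expanding the generating function $\exp(\theta^TG-|\theta|^2/2)$ gives
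$$E[H_k(G)\mid w,W]=W^{\otimes k}H_k(w).$$
Put $T_k=E[H_k(w)\mid a,b]$. Then
$$T_0=1,\qquad T_1=T_2=0,\qquad E|T_k|^2\le(Ck)^{Ck}.\tag{10}$$

*The low-degree bound.* Let $D=\lfloor m^{c'}\rfloor$. By (9), $\Phi$ is a polynomial of degree at most $D$ in $G_1,\dots,G_N$, with square-integrable coefficients depending on the pairs $(a_i,b_i)$. Its Hermite expansion shows that $E_WE_{P_W}\Phi=E_{P_0}(\Phi R)$, where
$$R=E_W\sum_{k_1+\dots+k_N\le D}\ \prod_{i=1}^N\big\langle W^{\otimes k_i}T_{k_i}(a_i,b_i),\,H_{k_i}(G_i)\big\rangle .$$
We have $E_{P_0}R=1$. With an independent copy $W'$, orthogonality gives
$$\begin{aligned}E_{P_0}R^2&=E_{W,W'}\sum_{k_1+\dots+k_N\le D}\prod_iE\big\langle T_{k_i},(W^TW')^{\otimes k_i}T_{k_i}\big\rangle\\&\le\sum_{k_1+\dots+k_N\le D}E\|W^TW'\|_{\rm op}^{\,k_1+\dots+k_N}\prod_iE|T_{k_i}|^2 .\end{aligned}$$

The matrix $W^TW'$ has bounded size. Each entry is zero or is distributed as a coordinate of a uniform unit vector in $\mathbb R^\ell$. Hence $E\|W^TW'\|_{\rm op}^k\le(CD/\ell)^{k/2}$ for $k\le D$. By (10), for a constant $C_1$ independent of $c'$,
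$$E_{P_0}R^2\le\Big(1+\sum_{k=3}^D(D^{C_1}/\ell)^{k/2}\Big)^N .$$
Take $c'=c/(3C_1)$. The inner sum is $O(m^{-3/2+c/2})$, so $\operatorname{Var}_{P_0}R=O(m^{-c/2})$. The Cauchy–Schwarz inequality gives (8). □

To relate Theorem 2 to learning, take a summary that attains (4). Suppose that, under every $P_W$, a learner returns with probability at least $2/3$ up to $r$ variates per view whose canonical correlations sum to more than $V_r(\pi)+\varepsilon$. As in Theorem 1, let the variates be bounded by a constant and have covariance matrices at least $I/2$.

On $m$ further pairs, check that the sample covariances exceed $I/3$ and that the sample canonical correlations sum to more than $V_r(\pi)+\varepsilon/2$. This check succeeds with probability at least $2/3-o(1)$ under $P_W$. By 1), it succeeds with probability $o(1)$ under $P_0$. The learner thus solves the testing problem on which, by (8), every low-degree polynomial fails.

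This is the usual form of low-degree evidence [11], [24]. It does not prove hardness for all polynomial-time algorithms. In particular, lattice methods can beat such bounds on noise-free discrete data [25].

The same proofs cover the classical setting of dimension reduction.

**Corollary 1.** *Suppose that $y=t$ is always observed. Then Theorem 1 holds with $Cp$ pairs and $b^*=t$, and Theorem 2 holds with $m=p$ for summaries with $b=t$. The value (4) is replaced by the minimum over all $a$ such that*
$$E(s\mid a,t)=E(s\mid a),\qquad\operatorname{Var}(s\mid a,t)=\operatorname{Var}(s\mid a).\tag{11}$$

*Proof.* By Lemma 1, if both $\delta(a,b)$ and $E|t-E(t\mid b)|^2$ are small, then the $\rho_j(a,b)$ are close to those of a 2-sufficient summary in which $b$ determines $t$. In that summary $b$ may be replaced by $t$. Start the algorithm with $b$ equal to a fine finite quantization of $t$. The second quantity is then small in every round, and the proof of Theorem 1 applies. In Theorem 2, keep $y=t$ under both laws and hide only $\tilde s$. □

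Condition (11) says that SIR and SAVE, applied to $s$, see nothing within any cell of $a$.

Finally, we recover projections of the true dimensions. Call $\pi$ *rigid* if, in every 2-sufficient summary, $a$ determines $s$ and $b$ determines $t$.

**Theorem 3.** *Let $\pi$ be rigid, let $\varepsilon>0$, and suppose that no view is missing. For all views with latent law $\pi$, the following can be computed from $C(\pi,\varepsilon)(p+q)$ pairs in polynomial time, with probability at least $1-\varepsilon$: matrices $\hat B_1\in\mathbb R^{p\times d_1}$ and $\hat B_2\in\mathbb R^{q\times d_2}$, and variates of $\hat B_1^Tx$ and $\hat B_2^Ty$ whose $j$th pair has test correlation at least $\rho_j(x,y)-\varepsilon$ for every $j$.*

*Proof.* Use the maximum norm on $\mathbb R^{d_1}$, and fix a small $e>0$. By rigidity, Lemma 1 and the proof of Theorem 1, the rounds produce, with probability at least $1-e$, a string $a$ such that $E|s-E(s\mid a)|\le e^3$.

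Choose a finite set $Z$ with $E\operatorname{dist}(s,Z)\le e^3$, and let $\Pi_Z$ be a nearest-point map. For every $v$,
$$|s-\Pi_Zv|\le2|s-v|+\operatorname{dist}(s,Z).\tag{12}$$
Thus $\phi^*(a)=\Pi_ZE(s\mid a)$ satisfies $E|s-\phi^*(a)|\le3e^3$.

Enumerate the boundedly many maps $\phi$ from the values of $a$ to $Z$. For each one, minimize the average of $|B^Tx_i-\phi(a_i)|$ over $B$ on $Cp$ fresh samples. This is a linear program.

For $\phi^*$, comparison with $B_1$ shows that the minimum is at most $e^2$ with probability at least $1-3e$. At most a fraction $e$ of the residuals then exceed $e$. The event that a residual exceeds $e$ is a union of $2d_1$ half-spaces in $(x,\phi^*(a))$. By the VC inequality, with probability at least $1-e$, this event has population probability at most $2e$. By (12) and Markov's inequality, $\hat s=\Pi_Z(B^Tx)$ satisfies
$$\Pr\{|\hat s-s|>5e\}\le6e .$$
Construct candidates $\hat t$ in the same way.

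Choose a bounded uniformly continuous $\kappa_0$ with $\|\kappa-\kappa_0\|\le\varepsilon/8$. For small $e$, the good pair of candidates satisfies
$$\|\kappa-\kappa_{\hat s\hat t}\|\le\|\kappa(s,t)-\kappa_0(\hat s,\hat t)\|\le\varepsilon/4 .$$
Every candidate pair satisfies
$$\|\kappa-\kappa_{\hat s\hat t}\|^2=\|\kappa\|^2-1-\sum_j\rho_j(\hat s,\hat t)^2 .$$
By Lemma 3 and a union bound, a bounded number of further pairs estimates all these sums within $\varepsilon^2/16$. The pair with the largest estimate has $\|\kappa-\kappa_{\hat s\hat t}\|\le\varepsilon/2$, and Lemma 3 supplies its variates. Taking $e$ and the accuracy in Lemma 3 small enough makes the total failure probability at most $\varepsilon$. □

## IV. Examples

### A. Laws for which nothing is lost

Averaging (3) over $b$ gives $\operatorname{Cov}(s,t\mid a)=0$, and symmetrically $\operatorname{Cov}(s,t\mid b)=0$. This makes two families of laws rigid.

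*Monotone regressions.* Suppose that $f(s)=A\,E(t\mid s)$ is strictly monotone for some matrix $A$, meaning that $(s-s')^T(f(s)-f(s'))>0$ for $s\ne s'$. Suppose the same holds with $s$ and $t$ exchanged. For two copies that are independent given $a$,
$$E[(s-s')^T(f(s)-f(s'))\mid a]=2\operatorname{tr}\{A\operatorname{Cov}(t,s\mid a)\}=0 .$$
Hence $a$ determines $s$, and likewise $b$ determines $t$. This covers linear regressions with invertible coefficient matrices. In particular, it covers Gaussian laws with $d_1=d_2$ and all canonical correlations in $(0,1)$.

*Bilinear interaction.* Suppose that $\kappa=k_1(s)k_2(t)\exp(s^TAt)$, where $k_1,k_2>0$ and the matrices $A$, $\operatorname{Var}(s)$ and $\operatorname{Var}(t)$ are invertible. For two copies that are independent given $a$, put $Y=(s-s')^TA(t-t')$. Exchanging $t$ and $t'$ reverses the sign of $Y$ and multiplies the density by $e^{-Y}$. Therefore
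$$0=E(Y\mid a)=E[Y(1-e^{-Y})1_{Y>0}\mid a],$$
and $Y=0$ almost surely. Since $\kappa>0$ and $\operatorname{Var}(t)$ is invertible, this forces $s=s'$. The argument for $t$ is symmetric.

In both families Theorem 3 applies, however nonlinear or heavy-tailed the remaining coordinates of the views may be.

### B. A class label with one index

Let $y=t\in\{-1,1\}$, and let $s$ have a positive continuous density on an open interval. Suppose $f(s)=E(y\mid s)$ is continuous and nonconstant. Then
$$\rho_1(a,y)^2=\operatorname{Var}(E(y\mid a))/\operatorname{Var}(y).$$
Condition (11) says that, given $a$, the function $f-E(y\mid a)$ is orthogonal to all polynomials of degree at most two.

*The value in Corollary 1 equals $\rho_1(s,y)$ if and only if $f-c$ changes sign at most twice for every $c$.*

If there are at most two sign changes, some polynomial of degree at most two has the sign of $f-c$ wherever $f\ne c$. Taking $c=E(y\mid a)$ forces $f(s)=E(y\mid a)$, so nothing is lost.

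Conversely, let $f-c$ alternate strictly in sign at $s_0<s_1<s_2<s_3$. The weights $w_i=\pm\prod_{j\ne i}(s_i-s_j)^{-1}$ annihilate quadratics, and the common sign can be chosen so that $w_i(f(s_i)-c)>0$. For small $h$, a positive multiple $\alpha_0$ of the measure
$$\sum_i\frac{w_i}{f(s)-c}\,1_{|s-s_i|<h}\,ds$$
satisfies $0\le\alpha_0\le\mu$. Set $a=*$ with probability $d\alpha_0/d\mu$, and $a=s$ otherwise. This summary satisfies (11) and loses correlation. Theorem 2 applies to it with no missing views, provided $s$ satisfies the tail condition.

This separates arbitrary views from Gaussian ones. If $x$ is standard Gaussian and $\operatorname{Cov}(s,y)\ne0$, the sample mean of $yx$ finds the index from $O(p)$ samples, however often $f$ oscillates.

### C. An explicit intermediate value

Let $s$ be uniform on $\{0,1,2,3\}$, and let $y=t\in\{-1,1\}$ with $E(y\mid s)=\varrho(-1)^s$, where $0<\varrho\le1$. Put $c_a=E[(-1)^s\mid a]$. By (11), the vector with entries $\Pr(s=i\mid a)\,((-1)^i-c_a)$ is a multiple of $(1,-3,3,-1)$.

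Hence either $|c_a|=1$ or $\Pr(s\in\{1,2\}\mid a)=3/4$. Cells of the second kind have total probability at most $2/3$, so $Ec_a^2\ge1/3$. Equality holds if $a=*$ always for $s\in\{1,2\}$ and with probability $1/3$ for $s\in\{0,3\}$, and $a=s$ otherwise. Since $\rho_1(a,y)^2=\varrho^2Ec_a^2$, we obtain three distinct values.

| Quantity | Value |
|---|---|
| Linear S-CCA with $B_1$ known | $\varrho/\sqrt5$ |
| Value in Corollary 1 | $\varrho/\sqrt3$ |
| Maximal correlation | $\varrho$ |

## V. Conclusions

We have studied how much test correlation S-CCA can guarantee when its projections must be learned and only their joint law is fixed. The value (4) is attained in polynomial time from linearly many pairs. For light-tailed latent laws and comparable dimensions, and with an arbitrarily small missing rate, it is also a low-degree barrier up to sample exponent $3/2$.

The constants in Theorem 1 come from a compactness argument and can be very large. We do not know whether missing views can always be removed from Theorem 2, or what replaces (4) beyond exponent $3/2$.
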